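\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}

\title[The price of unknown sojourn times]{The Worst-Case Price of Unknown Sojourn Time Distributions in Finite Risk-sensitive Semi-Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether equilibria of risk-sensitive average semi-Markov games can be chosen independently of the sojourn time distributions. Our games have finitely many states and actions, an irreducible embedded chain, risk parameter $\theta>0$, running costs in $[0,M]$ and no immediate costs. The sojourn times have arbitrary unknown distributions on $(0,B]$. In the zero-sum case, a single policy of the minimizer guarantees the value up to
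\[
M-\frac{1}{d\theta B}\log\bigl(1+d(e^{\theta BM}-1)\bigr),\qquad d=1+\sum_i(|A(i)|-1),
\]
for all distributions at once, where $A(i)$ is his action set in state $i$. In the non-zero sum case, a single pair of policies is an approximate Nash equilibrium for all distributions, with the corresponding error for each player. Examples with two and three states show that these errors are best possible for all $\theta$, $B$, $M$ and $d$.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we determine how far the equilibrium theorems of Bhabak and Saha \cite{BS} can be freed from knowledge of the sojourn time distributions. Their saddle points and Nash equilibria are computed from exponential moments of these distributions. Since the players observe every sojourn time and are judged by a long-run average, one might expect that the distributions can be learnt at no cost. We show that this fails for every $\theta>0$, and we find the exact worst-case loss. We treat finite irreducible games with known transition law, running costs in $[0,M]$, no immediate costs, and sojourn times in $(0,B]$. For a player with action sets $A(i)$ the loss is $\Psi_M(d)$, where
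\begin{equation}\label{Psi}
\Psi_M(L)=M-\frac{\log\bigl(1+L(e^{\theta BM}-1)\bigr)}{L\theta B},\qquad d=1+\sum_{i}(|A(i)|-1).
\end{equation}
Theorem \ref{zs} proves this for zero-sum games and Theorem \ref{nzs} for non-zero sum games. The bound involves neither the transition law nor the number of actions of the opponent. It is asymptotic to $(d-1)\theta BM^2/2$ as $\theta\to0$, it tends to $(1-1/d)M$ as $\theta B\to\infty$, and it tends to the whole cost range $M$ as $d\to\infty$. If immediate costs are allowed, the loss can be infinite (Remark \ref{imm}).

Risk-sensitive Markov decision processes go back to Howard and Matheson \cite{HM}. With known sojourn distributions, the semi-Markov average criterion is treated in \cite{CCC} for one controller and in \cite{BS,CG} for games. Unknown sojourn distributions have been studied under risk-neutral criteria: \cite{LMR} constructs average optimal policies, and \cite{ML} treats discounted games. See also \cite{SS} for adaptive play in risk-neutral repeated games. Adaptive procedures for risk-sensitive control with an unknown parameter are studied in \cite{DPS}. The closest lower bound that we know is in \cite{VBZ}, where minimax regret in online learning is shown to be linear in time under a mean-variance criterion. We know of no earlier sharp bound for semi-Markov models, even with one controller.

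Our proofs borrow three ideas. The adaptive policy is a form of Blackwell's approachability strategy \cite{Bl} with an exponential potential \cite{CL}. In Proposition \ref{key} we average the optimal occupation measures of the candidate models and pay for the error with relative entropy. This follows the analysis of Thompson sampling in \cite{RV} and the decision-estimation coefficient of \cite{FKQR}. Finally, equilibria are sustained by threats, as in \cite{TR}. The exact constant comes from a moment inequality (Lemma \ref{moment}) combined with a trace bound for a stochastic matrix of rank at most $d$.

Section 2 sets up the zero-sum problem, and Section 3 proves the matching upper and lower bounds for it. Sections 4 and 5 do the same for the non-zero sum problem. Section 6 lists what is left open.

\section{Zero-Sum Game Model}

We use the model of \cite{BS} with finite action sets and no immediate cost. The following data are known to the players.
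\begin{itemize}
\item A state space $S$, and action sets $A(i)$ and $B(i)$ of players 1 and 2 in state $i$. We write $\K$ for the set of triples $c=(i,a,b)$ with $a\in A(i)$ and $b\in B(i)$.
\item A transition law $p_{ij}(a,b)$.
\item A bound $B>0$ on the sojourn times and a risk parameter $\theta>0$.
\item For each $c\in\K$, a running cost $\rho_c$ on $[0,B]$. We put $R_c(s)=\int_0^s\rho_c(t)\,dt$.
\end{itemize}
The unknown is the family $F=(F_c)_{c\in\K}$ of sojourn time distributions. It ranges over the set $\cF$ of all families of probability measures on $(0,B]$.

\begin{assumption}\label{A1}
The sets $S$, $A(i)$ and $B(i)$ are finite. Each $\rho_c$ is continuous with values in $[0,M]$, where $M>0$.
\end{assumption}

\begin{assumption}\label{A2}
Every pair of stationary policies makes the embedded chain irreducible.
\end{assumption}

At step $n\ge0$ the state is $X_n$, and the players independently choose actions $A_n$ and $B_n$. Put $c_n=(X_n,A_n,B_n)$. Given the past and $c_n$, the sojourn time $S_n$ has law $F_{c_n}$, and the next state is drawn independently from $p_{X_n\cdot}(A_n,B_n)$. With $T_n=S_0+\dots+S_{n-1}$ and $N_t=\sup\{n:T_n\le t\}$, player 1 pays
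\[
\cC_t=\sum_{n<N_t}R_{c_n}(S_n)+R_{c_{N_t}}(t-T_{N_t})
\]
up to time $t$. A policy chooses a mixed action as a measurable function of the current state and of all earlier states, actions and sojourn times. Let $\Pi_m$ be the set of policies of player $m$, and $\Phi^m$ the set of stationary ones. These sets do not depend on $F$. Player 1 minimizes, and player 2 maximizes,
\[
J_F(i,\pi^1,\pi^2)=\limsup_{t\to\infty}\frac1{\theta t}\log\E^{\pi^1,\pi^2}_{F,i}\bigl[e^{\theta\cC_t}\bigr].
\]
By \cite[Theorems 1 and 3]{BS}, for each $F\in\cF$ this game has a value $V(F)$ which does not depend on $i$. Clearly $0\le V(F)\le M$. Adding a constant to $\rho$ adds the same constant to $J_F$ and $V(F)$, so any cost interval of length $M$ is covered.

\section{Analysis of Zero-Sum Game}

Our first result is the following.

\begin{theorem}\label{zs}
\textup{(i)} Let Assumptions \ref{A1} and \ref{A2} hold, and let $d$ be as in \eqref{Psi}. There is a policy $\sigma\in\Pi_1$ such that
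\[
J_F(i,\sigma,\pi^2)\le V(F)+\Psi_M(d)\qquad\text{for all }F\in\cF,\ \pi^2\in\Pi_2,\ i\in S.
\]
\textup{(ii)} Let $\theta,B,M,\varepsilon>0$ and an integer $d\ge2$ be given. There are a game on $S=\{0,1\}$ with these parameters, satisfying Assumptions \ref{A1} and \ref{A2}, and $F^1,\dots,F^d\in\cF$, such that every pair of policies satisfies
\[
\max_{1\le k\le d}\bigl[J_{F^k}(1,\pi^1,\pi^2)-V(F^k)\bigr]\ge\Psi_M(d)-\varepsilon.
\]
\end{theorem}

Measuring time in units of $B$ and replacing $\rho_c(s)$ by $\theta B\rho_c(Bs)$ multiplies $M$, $J_F$, $V$ and $\Psi_M$ by $\theta B$. \emph{In all proofs and auxiliary statements we therefore take $\theta=B=1$.} Writing $\Psi=\Psi_M$, we then have
\[
\Psi(L)=M-\int_0^{e^M-1}\frac{dt}{1+Lt}.
\]
Thus $\Psi$ is increasing and concave on $[1,\infty)$, with $\Psi(1)=0$ and $\Psi<M$.

We recall two facts from \cite[Section 3, Theorems 1--3]{BS}. First, for every $D:\K\to\mathbb R$ there is $h:S\to\mathbb R$ such that, for all $i$,
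\begin{equation}\label{shapley}
e^{\mu(D)+h(i)}=\operatorname{val}\Bigl[e^{D(i,a,b)}\sum_jp_{ij}(a,b)e^{h(j)}\Bigr]_{a\in A(i),\,b\in B(i)}.
\end{equation}
Here val is the value of the matrix game in which $a$ minimizes, and $\mu(D)$ is the value of the discrete-time risk-sensitive average game with cost $D$. In particular, $D\le D'+\eta$ implies $\mu(D)\le\mu(D')+\eta$ for a constant $\eta$. Second,
\begin{equation}\label{root}
\mu(D_{F,V(F)})=0,\qquad\text{where }D_{F,g}(c)=\log\int e^{R_c(s)-gs}\,dF_c(s).
\end{equation}

The proof of Theorem \ref{zs} needs some auxiliary results. The first passes from jumps to real time. Put
\[
Z_N(g)=\exp\sum_{n<N}\bigl(R_{c_n}(S_n)-gS_n\bigr).
\]

\begin{lemma}\label{verify}
Fix $F\in\cF$.

\textup{(i)} If $g\ge0$ and $\E_{F,i}^{\pi^1,\pi^2}Z_N(g)\le e^{o(N)}$, then $J_F(i,\pi^1,\pi^2)\le g$.

\textup{(ii)} Suppose that $g\in\mathbb R$, $\phi\in\Phi^2$ and $h:S\to\mathbb R$ satisfy
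\begin{equation}\label{sub}
\sum_b\phi(b|i)e^{D_{F,g}(i,a,b)}\sum_jp_{ij}(a,b)e^{h(j)}\ge e^{h(i)}\qquad\text{for all }i,a.
\end{equation}
Then there is $C_0>0$ with $\E_{F,i}^{\pi^1,\phi}e^{\cC_t}\ge C_0e^{gt}$ for all $i$, $\pi^1$ and $t\ge0$.
\end{lemma}

\begin{proof}
Let $\alpha=\max_c\int e^{-s}dF_c(s)<1$. Markov's inequality gives
\[
\mathbb P(N_t\ge N)=\mathbb P(T_N\le t)\le e^t\alpha^N.
\]

(i) Choose $C$ with $e^{M+1}\alpha^C\le1$. Since $\cC_t\le Mt$, the event $\{N_t>Ct\}$ contributes at most $1$ to $\E e^{\cC_t}$. On $\{N_t=N\}$ we have $e^{\cC_t}\le e^{gt+M}Z_N(g)$. Summing over $N\le Ct$ gives $\E e^{\cC_t}\le1+e^{gt+o(t)}$.

(ii) By \eqref{sub}, $Z_n(g)e^{h(X_n)}$ is a submartingale. The stopping time $N_t+1$ is almost surely finite. The stopped process is bounded, because $T_{N_t+1}\le t+1$. Its final value is at most $\exp(\cC_t-gt+M+|g|+\max h)$, and optional stopping gives the claim.
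\end{proof}

The function $\Psi$ enters through the next inequality.

\begin{lemma}\label{moment}
Let $L\ge1$ and $g\in[0,M]$. There is $\gamma\in[1,L]$ such that every random pair $(R,T)$ with $0\le T\le1$ and $0\le R\le MT$ satisfies
\[
\E\, e^{L(R-(g+\Psi(L))T)}\le\bigl(\E\, e^{R-gT}\bigr)^{\gamma}.
\]
\end{lemma}

\begin{proof}
Put $t=e^{-g}$ and $\gamma=(1-t^L)/(1-t)$, with $\gamma=L$ if $t=1$. Then $\gamma\ge1$, and $Lt^{L-1}\le\gamma\le L$ by the mean value theorem. We claim that, pointwise,
\begin{equation}\label{point}
e^{L(R-(g+\Psi(L))T)}-1\le\gamma\,(e^{R-gT}-1).
\end{equation}
The lemma then follows by taking expectations and using $1+\gamma(w-1)\le w^\gamma$ for $w>0$.

For fixed $T$, the left side of \eqref{point} is a convex function of $e^{R-gT}$ and the right side is affine. So it suffices to treat $R=0$ and $R=MT$.

First let $T=1$. For $R=0$ the left side is at most $t^L-1=\gamma(t-1)$. For $R=M$ we use $e^{L(M-\Psi(L))}=1+L(e^M-1)$. The left side equals
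\[
t^L-1+Lt^L(e^M-1)\le\gamma(t-1)+\gamma t(e^M-1)=\gamma(te^M-1).
\]

To pass to $T\in[0,1]$ we show that $e^u-1\le\gamma(e^v-1)$ implies $e^{uT}-1\le\gamma(e^{vT}-1)$. This is clear if $v\ge0$ and $u\le v$. In every other case the hypothesis and $\gamma\ge1$ force $v\ne0$ and $u/v\ge1$. The function $w^{u/v}-1-\gamma(w-1)$ is then convex, and nonpositive at $w=1$ and $w=e^v$. Hence it is nonpositive at $w=e^{vT}$.
\end{proof}

We now come to the main estimate. It concerns the game whose sojourn kernel is an unnormalized geometric mean of finitely many candidates.

\begin{proposition}\label{key}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $G\subset(0,1]$ be finite and $\eta\ge0$. For $k=1,\dots,K$ let $g_k\in[0,M]$, and let $f^k_c$, $c\in\K$, be strictly positive probability vectors on $G$. Put
\begin{align*}
D_k(c)&=\log\sum_{s\in G}f^k_c(s)e^{R_c(s)-g_ks},\\
\Delta_k(c,s)&=\log f^k_c(s)+R_c(s)-(g_k+\Psi(d))s.
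\end{align*}
Suppose that $\mu(D_k)\le\eta$ for all $k$. Then, for every probability vector $\lambda\in\mathbb R^K$,
\[
\mu(\widetilde D_\lambda)\le\eta,\qquad\text{where }\widetilde D_\lambda(c)=\log\sum_{s\in G}e^{\lambda\cdot\Delta(c,s)}.
\]
\end{proposition}

\begin{proof}
Discard the indices with $\lambda_k=0$, and put $g=\sum_k\lambda_kg_k+\Psi(d)$. We write $\KL$ for relative entropy and use the Gibbs inequality
\[
\E_QY-\KL(Q\|P)\le\log\E_Pe^Y.
\]

\textbf{Step 1: A tilted transition law.} Let $h$ solve \eqref{shapley} for $\widetilde D_\lambda$, and let $\phi(\cdot|i)$ be optimal for player 2 in the matrix game at $i$. For a pair $x=(i,a)$, write $c=(i,a,b)$ and define a probability distribution
\[
Q_x(b,s,j)=\frac1{z_x}\,\phi(b|i)\,e^{\lambda\cdot\Delta(c,s)}\,p_{ij}(a,b)\,e^{h(j)}.
\]
By the choice of $\phi$, the normalizing constant satisfies $\log z_x\ge\mu(\widetilde D_\lambda)+h(i)$. We can factor $Q_x(b,s,j)=Q_x(b,j)q_c(s)$, where $q_c$ is the probability vector proportional to $e^{\lambda\cdot\Delta(c,\cdot)}$. Let $\E_x$ denote expectation under $Q_x$, and put
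\[
\bar r(x)=\E_xR_c(s),\qquad \bar s(x)=\E_xs,\qquad \bar D_k(x)=\E_xD_k(c),
\]
\[
I_k(x)=\E_x\KL(q_c\|f^k_c),\qquad
\kappa(x)=\E_x\log\frac{Q_x(b,j)}{\phi(b|i)p_{ij}(a,b)}.
\]
Then $\bar s>0$, $I_k\ge0$ and $\kappa\ge0$. Taking logarithms in the definition of $Q_x$ and integrating gives
\begin{equation}\label{logz}
\log z_x=\bar r(x)-g\bar s(x)-\kappa(x)-\sum_k\lambda_kI_k(x)+\E_xh(j).
\end{equation}

Call a real vector $\nu=(\nu(x))_x$ a \emph{flow} if
\[
\sum_{x=(i,a)}\nu(x)\bigl(\E_xv(j)-v(i)\bigr)=0\qquad\text{for all }v:S\to\mathbb R.
\]
Suppose that $\E_xv(j)=v(i)$ for all $x=(i,a)$. Choose one action in each state. The resulting chain with transitions $Q_x(j)$ has the same positive entries as the original chain under these actions and $\phi$. It is irreducible, so $v$ is constant. The flows therefore form a linear space of dimension $\sum_i|A(i)|-(|S|-1)=d$.

By \eqref{logz}, every nonnegative flow $\nu$ satisfies
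\begin{equation}\label{dual}
\mu(\widetilde D_\lambda)\langle\nu,1\rangle\le\Bigl\langle\nu,\ \bar r-g\bar s-\kappa-\sum_k\lambda_kI_k\Bigr\rangle.
\end{equation}

\textbf{Step 2: A flow for each candidate.} Let $h_k$ solve \eqref{shapley} for $D_k$. In each state $i$, a best reply $a=a_k(i)$ to $\phi(\cdot|i)$ satisfies
\[
\log\sum_{b,j}\phi(b|i)p_{ij}(a,b)e^{D_k(c)+h_k(j)}\le\eta+h_k(i).
\]
For $x=(i,a_k(i))$ the Gibbs inequality then gives
\[
\bar D_k(x)+\E_xh_k(j)-\kappa(x)\le\eta+h_k(i).
\]
An invariant measure of the chain with transitions $Q_{(i,a_k(i))}(j)$ defines a nonnegative flow $\nu_k$ carried by the pairs $(i,a_k(i))$. Scale it so that $\langle\nu_k,\bar s\rangle=1$. Summing the last inequality against $\nu_k$, we get
\begin{equation}\label{flowk}
\langle\nu_k,\bar D_k\rangle\le\langle\nu_k,\kappa+\eta\rangle.
\end{equation}

\textbf{Step 3: A trace bound.} Put $\nu=\sum_k\lambda_k\nu_k$, and let
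\[
L_k=\max_{x:\,\nu(x)>0}\frac{\nu_k(x)}{\nu(x)},
\]
with the maximum attained at $x_k$. Then $\nu_k\le L_k\nu$. Also $L_k\ge1$, since $\langle\nu_k,\bar s\rangle=\langle\nu,\bar s\rangle=1$. Consider the stochastic matrix
\[
P_{kl}=\lambda_l\,\nu_l(x_k)/\nu(x_k).
\]
Its $l$th column is the image of the flow $\lambda_l\nu_l$ under a fixed linear map, so its rank is at most $d$. It thus has at most $d$ nonzero eigenvalues, each of modulus at most $1$. Hence
\begin{equation}\label{trace}
\sum_k\lambda_kL_k=\operatorname{tr}P\le d.
\end{equation}

\textbf{Step 4: Conclusion.} Let $\gamma_k$ be given by Lemma \ref{moment} for $L_k$ and $g_k$. That lemma and the Gibbs inequality show, for every $c$, that
\[
\sum_sq_c(s)\bigl[R_c(s)-(g_k+\Psi(L_k))s\bigr]-\frac{\KL(q_c\|f_c^k)}{L_k}\le\frac{\gamma_k}{L_k}D_k(c).
\]
Apply $\E_x$ and sum against $\nu_k$. By \eqref{flowk}, and because $0<\gamma_k/L_k\le1$ and $\kappa+\eta\ge0$, the right side becomes at most $\langle\nu_k,\kappa+\eta\rangle$. Since $\nu_k/L_k\le\nu$ and $I_k\ge0$, we obtain
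\[
\langle\nu_k,\bar r-\kappa-\eta\rangle-\langle\nu,I_k\rangle\le g_k+\Psi(L_k).
\]
Now average with the weights $\lambda_k$. As $\Psi$ is concave and increasing, \eqref{trace} yields
\[
\Bigl\langle\nu,\ \bar r-\kappa-\eta-\sum_k\lambda_kI_k\Bigr\rangle\le g=g\langle\nu,\bar s\rangle.
\]
Comparison with \eqref{dual} gives $\mu(\widetilde D_\lambda)\le\eta$.
\end{proof}

Next we build the policy. Divide the steps into consecutive \emph{epochs} of lengths $\Lambda_1,\Lambda_2,\dots$. If step $n$ lies in epoch $q$, round its sojourn time to $\hat S_n=\lceil qS_n\rceil/q$. A \emph{rounded history} is a history with each $S_n$ replaced by $\hat S_n$. There are finitely many of each length. For $F\in\cF$, let
\[
P^F_N=\prod_{n<N}\hat F_{c_n}(\hat S_n),
\]
where $\hat F_c$ is the law of the rounded time on the grid in use at that step. Under $F$, this product is almost surely positive.

\begin{proposition}\label{policy}
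Let Assumptions \ref{A1} and \ref{A2} hold. There are integers $\Lambda_q^0\ge1$ with the following property. If $\Lambda_q\ge\Lambda_q^0$ for all $q$, then there are a policy $\sigma\in\Pi_1$ depending only on the rounded history, positive functions $W_N$ of the rounded history of length $N$, and numbers $\varepsilon_N\to0$, none of which depends on $F$, such that
\begin{equation}\label{W}
P_N^F\,Z_N\bigl(V(F)+\Psi(d)\bigr)\le W_N,\qquad
\E^{\sigma,\pi^2}_{F,i}\bigl[W_N/P^F_N\bigr]\le e^{\varepsilon_NN}
\end{equation}
for all $F\in\cF$, $\pi^2\in\Pi_2$, $i\in S$ and $N\ge1$.
\end{proposition}

\begin{proof}
In Steps 1 and 2 we fix $q$, put $\delta=1/q$, and round every time $s$ up to a point $\hat s$ of $G=\{\delta,2\delta,\dots,1\}$.

\textbf{Step 1: Finitely many candidates.} Put $f^F_c=(\hat F_c+\delta^2)/(1+\delta)$, which is a probability vector on $G$. The points $(\log f^F,V(F))$, $F\in\cF$, form a bounded subset of a Euclidean space. Choose $F^1,\dots,F^K$ whose points form a $\delta$-net of this set in the maximum norm. Put $f^k=f^{F^k}$ and $g_k=V(F^k)$, and define $D_k$ and $\Delta_k$ as in Proposition \ref{key}.

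The function $u(s)=R_c(s)-g_ks$ is $M$-Lipschitz and satisfies $|u|\le M$. Hence
\[
\sum_sf^k_c(s)e^{u(s)}\le(1+\delta e^{2M})\sum_s\hat F^k_c(s)e^{u(s)}\le e^{\eta}\int e^u\,dF^k_c,
\]
where $\eta=(M+e^{2M})\delta$. By \eqref{root} we have $\mu(D_k)\le\eta$, so Proposition \ref{key} applies.

Given $F\in\cF$, choose a $k$ whose point is within $\delta$ of that of $F$. Then $\hat F_c\le e^{2\delta}f_c^k$. Since $R_c(s)-(V(F)+\Psi(d))s$ is $2M$-Lipschitz,
\[
\hat F_c(\hat s)\,e^{R_c(s)-(V(F)+\Psi(d))s}\le e^{\Delta_k(c,\hat s)+(2M+3)\delta}.
\]
The first inequality in \eqref{W} therefore holds, on the fixed grid, with $W_N$ replaced by
\[
W^q_N=\exp\Bigl(\max_ky_k(N)+(2M+3)\delta N\Bigr),\qquad y(N)=\sum_{n<N}\Delta(c_n,\hat S_n)\in\mathbb R^K.
\]

\textbf{Step 2: A policy for the fixed grid.} For each probability vector $\lambda$, let $h_\lambda$ solve \eqref{shapley} for $\widetilde D_\lambda$, and let $\phi_\lambda\in\Phi^1$ be a minimizing selector. For every $F$,
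\[
\int\frac{e^{\lambda\cdot\Delta(c,\hat s)}}{\hat F_c(\hat s)}\,dF_c(s)\le\sum_{s\in G}e^{\lambda\cdot\Delta(c,s)}=e^{\widetilde D_\lambda(c)}.
\]
Since $\mu(\widetilde D_\lambda)\le\eta$, the process
\begin{equation}\label{super}
\exp\bigl(\lambda\cdot y(n)+h_\lambda(X_n)-\eta n\bigr)\big/P^F_n
\end{equation}
is a supermartingale while player 1 uses $\phi_\lambda$, whatever $F$ and $\pi^2$ are.

Let $H\ge1$ bound all $|\Delta_k(c,s)|$. Fix a finite $(\delta/H)$-net of the probability vectors in the $\ell^1$ norm. Choose an integer $\ell\ge1$ with $\max h_\lambda-\min h_\lambda\le\delta\ell$ for every $\lambda$ in this net. Put
\[
\tau=\frac{\delta}{\ell H^2},\qquad U(y)=\frac1\tau\log\sum_ke^{\tau y_k}.
\]
Then $U(y)\ge\max_ky_k$, and $\nabla U(y)$ is a probability vector.

The policy $\sigma_q$ works in blocks of $\ell$ steps. At the start of a block, with current score $y$, it takes the first net point $\lambda$ within $\delta/H$ of $\nabla U(y)$. It uses $\phi_\lambda$ throughout the block.

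Let $\xi$ be the increment of the score over the block, or over an initial part of it. Then $\|\xi\|_\infty\le\ell H$, and Hoeffding's lemma gives
\[
U(y+\xi)-U(y)\le\nabla U(y)\cdot\xi+\tfrac12\tau\ell^2H^2\le\lambda\cdot\xi+2\delta\ell.
\]
Together with \eqref{super}, this shows that each block, complete or not, multiplies the expectation of $e^{U(y(n))}/P_n^F$ by at most $e^{(\eta+3\delta)\ell}$. Consequently
\begin{equation}\label{epoch}
\E_{F,i}^{\sigma_q,\pi^2}\bigl[W_N^q/P_N^F\bigr]\le\Gamma_q\,e^{CN/q}\qquad\text{for all }F,\pi^2,i,N,
\end{equation}
where $\Gamma_q=K^{1/\tau}e^{(\eta+3\delta)\ell}$ and $C=3M+e^{2M}+6$.

\textbf{Step 3: Concatenation.} Take $\Lambda_q^0\ge q\sum_{l\le q+1}\log\Gamma_l$. Let $\sigma$ start $\sigma_q$ afresh at the beginning of epoch $q$. Let $W_N$ be the product of the functions $W^q$, each evaluated on the steps $n<N$ of its own epoch. The first inequality in \eqref{W} follows by multiplication.

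Let $q(n)$ be the epoch of step $n$. Conditioning at the start of each epoch and using \eqref{epoch}, we bound the logarithm of the expectation in \eqref{W} by
\[
\sum_{l\le q(N-1)}\log\Gamma_l+C\sum_{n<N}\frac1{q(n)}.
\]
If $q=q(N-1)\ge2$, then $N\ge\Lambda_{q-1}$, so the first sum is at most $N/(q-1)$. Since $q(n)\to\infty$, both sums are $o(N)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{zs}.} Part (i) follows from \eqref{W} and Lemma \ref{verify}(i). We prove (ii).

\textbf{Step 1: Two sojourn laws.} Fix $r\in(0,\Psi(d))$. Let $f$ put mass $1-p$ at $s_0$ and mass $p$ at $1$, and set
\[
\alpha=\sum_sf(s)e^{Ms},\qquad\zeta=\sum_sf(s)e^{d(M-r)s}.
\]
If $s_0=0$, then
\[
\zeta-\alpha^d=p\bigl[e^{d(M-r)}-1-d(e^M-1)\bigr]+O(p^2).
\]
The bracket is positive precisely because $r<\Psi(d)$. We can therefore fix $p\in(0,1)$, and then $s_0\in(0,1)$, so that $\zeta>\alpha^d$. Choose $\beta$ with
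\[
\zeta^{-1/d}<\beta<\alpha^{-1}<1.
\]
Define a second probability vector by $u(s)=f(s)e^{d(M-r)s}/\zeta$. It satisfies
\begin{equation}\label{geo}
f(s)^{1/d}\,u(s)^{1-1/d}\,e^{(M-r)s}=\zeta^{1/d}u(s).
\end{equation}

\textbf{Step 2: The game.} Player 2 has one action in each state. In state $0$, player 1 has one action and the running cost is $0$. The chain moves from $0$ to $1$ with probability $\delta\in(0,1/2)$ and otherwise stays. In state $1$, player 1 has actions $1,\dots,d$ and the running cost is $M$. The chain stays at $1$ with probability $\beta$ and otherwise moves to $0$. Assumptions \ref{A1} and \ref{A2} hold.

Under $F^k$, the sojourn time in state $0$ equals $1$. In state $1$ it has law $f$ for action $k$ and law $u$ for every other action.

\textbf{Step 3: The informed player.} Put $H=\alpha/(1-\alpha\beta)$, $g=\delta H$, $v(0)=1$ and $v(1)=H$. If player 1 always uses action $k$ in state $1$, then $Z_n(g)v(X_n)$ is a supermartingale under $F^k$, because
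\begin{equation}\label{test}
\alpha(\beta H+1-\beta)\le H,\qquad e^{-g}(1-\delta+\delta H)\le1.
\end{equation}
By Lemma \ref{verify}(i), this policy costs at most $\delta H$. So $V(F^k)\le\delta H$.

\textbf{Step 4: The uninformed player.} Fix any policies and start in state $1$. Let $\Omega_N$ be the event $X_0=\dots=X_N=1$. Under $F^k$, a path $(a_n,s_n)_{n<N}$ in $\Omega_N$, with successive histories $h_n$, has probability
\[
\beta^N\prod_{n<N}\pi^1_n(a_n|h_n)\,F^k_{a_n}(s_n).
\]
For each action $a$, exactly one of $F^1_a,\dots,F^d_a$ equals $f$, and the others equal $u$. Apply the arithmetic-geometric mean inequality over $k$ to each path, use \eqref{geo}, and sum over paths. This gives
\begin{equation}\label{amgm}
\frac1d\sum_k\E_{F^k}\bigl[e^{(M-r)T_N};\Omega_N\bigr]\ge(\beta\zeta^{1/d})^N\ge1.
\end{equation}
On $\Omega_N$ the integer $t=\lceil T_N\rceil$ satisfies $t\ge s_0N$ and $(M-r)T_N\le\cC_t-rt+r$. Hence
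\[
\sum_k\ \sum_{t\in\mathbb N,\ t\ge s_0N}e^{-rt}\,\E_{F^k}e^{\cC_t}\ge de^{-r}\qquad\text{for every }N.
\]
If $J_{F^k}(1,\pi^1,\pi^2)<r$ for all $k$, the left side would be the tail of a convergent series and would tend to $0$. Therefore $\max_kJ_{F^k}(1,\pi^1,\pi^2)\ge r$.

The maximum in (ii) is thus at least $r-\delta H$. Since $H$ does not depend on $\delta$, we may take $r$ close to $\Psi(d)$ and then $\delta$ small. \qed

\begin{remark}\label{imm}
The zero-sum model of \cite{BS} also allows an immediate cost at each decision. Then no finite bound holds, even in a fixed one-state game. Keep $r,f,u,\beta$ and the $d$ actions of state $1$, delete state $0$, and take running cost $0$ and immediate cost $\log\beta$. Thus $e^{\cC_t}=\beta^{N_t+1}$.

The optimality equation gives $\beta\sum_sf(s)e^{-V(F^k)s}\ge1>\alpha\beta$, so $V(F^k)<-M$. The computation \eqref{amgm} gives $\sum_k\E_{F^k}[\beta^Ne^{(M-r)T_N}]\ge d$. For $t=\lfloor T_N\rfloor$ we have $N_t\le N$, and hence
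\[
\beta^Ne^{(M-r)T_N}\le\beta^{-1}e^Me^{\cC_t+(M-r)t}.
\]
As in Step 4, every policy has $\max_kJ_{F^k}\ge r-M$, so it loses at least $r$. Multiplying all sojourn times by $\varepsilon\in(0,1)$ divides all average costs by $\varepsilon$. Every policy therefore loses at least $r/\varepsilon$ under some $F\in\cF$.
\end{remark}

\section{Non-zero Sum Game Model}

The dynamics and the policies are as in Section 2. Player $m$ now has his own running cost $\rho^m$, with values in $[0,M_m]$, and minimizes the corresponding criterion $J^m_F$. As in \cite[Section 4]{BS}, there are no immediate costs. Put
\[
d_1=1+\sum_i(|A(i)|-1),\qquad d_2=1+\sum_i(|B(i)|-1).
\]
Let $V^m(F)$ be the value of the zero-sum game with cost $\rho^m$ in which player $m$ is the minimizer.

\begin{definition}
A pair $(\pi^{*1},\pi^{*2})$ is a distribution-free $(\varepsilon_1,\varepsilon_2)$-equilibrium if
\begin{align*}
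J^1_F(i,\pi^{*1},\pi^{*2})&\le J^1_F(i,\pi^1,\pi^{*2})+\varepsilon_1,\\
J^2_F(i,\pi^{*1},\pi^{*2})&\le J^2_F(i,\pi^{*1},\pi^2)+\varepsilon_2
\end{align*}
for all $F\in\cF$, $i\in S$, $\pi^1\in\Pi_1$ and $\pi^2\in\Pi_2$.
\end{definition}

Note that the deviating player is allowed to know $F$.

\section{Analysis of Non-Zero Sum Game}

Throughout this section, Assumption \ref{A1} is understood for both costs. The plan is to let each player use the policy of Theorem \ref{zs} and to punish deviations. To make deviations visible we first remove the randomization, for all $F$ simultaneously.

\begin{lemma}\label{pure}
Under Assumptions \ref{A1} and \ref{A2} there are deterministic policies $\omega^1,\omega^2$ such that
\[
J_F^m(i,\omega^1,\omega^2)\le V^m(F)+\Psi_{M_m}(d_m)\qquad\text{for all }F\in\cF,\ i\in S,\ m=1,2.
\]
\end{lemma}

\begin{proof}
Apply Proposition \ref{policy} to each player, with common epoch lengths, to get $\sigma^m$, $W^m_N$ and $\varepsilon^m_N$. For every rounded history and each $m$, draw an action from $\sigma^m$, all draws being independent. This defines a random pair $\omega=(\omega^1,\omega^2)$ of deterministic policies. A play meets each rounded history at most once, so averaging over $\omega$ reproduces the law of play under $(\sigma^1,\sigma^2)$.

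Consider the rounded histories of length $N$ that start at $i$ and agree with $\omega$. Let $Y^m_N(i,\omega)$ be the sum over them of $W_N^m\prod_{n<N}p_{X_nX_{n+1}}(A_n,B_n)$. This quantity does not involve $F$. By \eqref{W}, with $Z^m_N$ formed from $\rho^m$,
\begin{equation}\label{Y}
\E^\omega_{F,i}Z^m_N\bigl(V^m(F)+\Psi_{M_m}(d_m)\bigr)\le\E^\omega_{F,i}\bigl[W^m_N/P_N^F\bigr]\le Y^m_N(i,\omega).
\end{equation}
The second inequality is an equality when every $F_c$ is uniform on $(0,1]$. So the mean of $Y^m_N(i,\omega)$ over $\omega$ is at most $e^{\varepsilon_N^mN}$. Hence there is an $\omega$ with
\[
\sum_{m,i}\sum_{N\ge1}N^{-2}e^{-\varepsilon_N^mN}\,Y^m_N(i,\omega)<\infty.
\]
For this $\omega$, \eqref{Y} and Lemma \ref{verify}(i) give the claim for every $F$.
\end{proof}

Now we can prove the non-zero sum result.

\begin{theorem}\label{nzs}
\textup{(i)} Under Assumptions \ref{A1} and \ref{A2} there is a distribution-free $(\Psi_{M_1}(d_1),\Psi_{M_2}(d_2))$-equilibrium.

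\textup{(ii)} Let $\theta,B,M_1,M_2,\varepsilon>0$ and integers $d_1,d_2\ge2$ be given. There is a three-state game with these parameters, satisfying Assumptions \ref{A1} and \ref{A2}, in which every distribution-free $(\varepsilon_1,\varepsilon_2)$-equilibrium has
\[
\varepsilon_m\ge\Psi_{M_m}(d_m)-\varepsilon\qquad\text{for both }m=1,2.
\]
\end{theorem}

\begin{proof}
(i) Player $m$ follows $\omega^m$ from Lemma \ref{pure} until his opponent first takes an action not prescribed by $\omega$. He then draws a stationary policy with rational probabilities, giving each such policy positive weight, and uses it from the next step on. By conditioning on his own past actions, this defines a policy $\pi^{*m}\in\Pi_m$.

Fix $F$, $i$ and a policy $\pi^1$ of player 1. The argument for player 2 is symmetric. If a departure from $\omega^1$ has probability zero, then $\pi^1$ and $\pi^{*1}$ give the same cost. Otherwise there is an $n$ such that the first departure occurs at step $n$ with probability $w>0$.

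Let $g<V^1(F)$. By \eqref{shapley} and \eqref{root} for $\rho^1$, some $\phi$ and $h$ satisfy \eqref{sub} with $V^1(F)$ in place of $g$. Sojourn times are positive, so all these inequalities are strict at $g$. We may therefore take $\phi$ rational. Let $w'>0$ be its weight. Since $T_{n+1}\le n+1$ and costs are nonnegative, Lemma \ref{verify}(ii), applied from step $n+1$ on, gives
\[
\E_{F,i}^{\pi^1,\pi^{*2}}e^{\cC^1_t}\ge ww'C_0\,e^{g(t-n-1)}\qquad(t\ge n+1).
\]
As $g<V^1(F)$ was arbitrary, Lemma \ref{pure} yields
\[
J^1_F(i,\pi^1,\pi^{*2})\ge V^1(F)\ge J^1_F(i,\pi^{*1},\pi^{*2})-\Psi_{M_1}(d_1).
\]

(ii) For $m=1,2$ take $r_m\in(0,\Psi_{M_m}(d_m))$. Construct $f_m,u_m,\beta_m,H_m$ as in the proof of Theorem \ref{zs}(ii). Let $S=\{0,1,2\}$.

In state $0$ neither player has a choice. The chain moves to each of the states $1$ and $2$ with probability $\delta<1/2$, and otherwise stays. In state $m\in\{1,2\}$, player $m$ has $d_m$ actions and his opponent has one. The chain stays there with probability $\beta_m$ and otherwise moves to $0$. The running cost of player $m$ is $M_m$ in state $m$ and $0$ elsewhere.

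Let $F^{k_1,k_2}$ have sojourn time $1$ in state $0$. In state $m$, let it have law $f_m$ for action $k_m$ and law $u_m$ for the other actions.

Take $v(m)=H_m$ and $v=1$ elsewhere. The inequalities \eqref{test} cover the states $m$ and $0$. In the remaining state player $m$ pays nothing, and $v$ does not change in one step. So, by always using $k_m$, player $m$ keeps his cost at most $\delta H_m$ whatever his opponent does.

Step 4 of the earlier proof uses only nonnegativity of the costs and the paths that remain in state $m$. It shows that every pair of policies costs player $m$ at least $r_m$, from state $m$, for some $k_m$. Therefore $\varepsilon_m\ge r_m-\delta H_m$. Take each $r_m$ close to $\Psi_{M_m}(d_m)$ and then $\delta$ small.
\end{proof}

\section{Conclusion}

For finite irreducible games without immediate costs, the equilibria of \cite{BS} can be made independent of the sojourn time distributions up to the error $\Psi_M(d)$. No smaller error works for all such games, although a particular game may do better. The policies are history dependent, and the non-zero sum equilibrium uses threats that need not be credible. We do not know whether the same constant suffices for subgame perfect equilibria or for more than two players. For sojourn times with no known bound, Theorem \ref{zs}(ii) gives the worst-case lower bound $(1-1/d)M$ by letting $B\to\infty$. We have not proved a matching upper bound in that case.

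\end{document}
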